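# Fair Principal Components for Any Number of Groups: The Exact Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair principal component is a direction that minimizes the largest variance shortfall among $k$ groups. Matakos, Ciaperoni and Mannila proved strong duality for this problem when $k=2$ and left guarantees for more groups open. We determine the worst-case duality gap for every $k$. If $\mathrm{OPT}$ is the optimum, $D$ the dual value and $W$ the loss of the worst direction, then
$$\mathrm{OPT}-D\le \cos(\pi/k)\,(W-D),$$
and equality is attained for every $k\ge2$. Strong duality is the case $k=2$. For $k\le5$ we also prove the sharp bound $\mathrm{OPT}\le(1+\cos(\pi/k))D$, which fails for $k=6$. The proofs are constructive. For fixed $k$, they give algorithms that meet these bounds within $\varepsilon W$ using $O(\log(1/\varepsilon))$ eigenvector computations.

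## 1 Introduction

Principal component analysis (PCA) summarizes a data matrix by its directions of largest variance. When the rows belong to several groups, these directions may describe one group well and another poorly. Min-max fair PCA addresses this by optimizing for the group that is served worst [2, 3].

Matakos, Ciaperoni and Mannila [1] build a fair basis one vector at a time, so that the resulting subspaces are nested. Each vector solves a non-convex problem called Fair-PC. Their main theorem [1, Theorem 7.2] states that, for two groups, Fair-PC has no duality gap and can be solved with $O(\log(1/\varepsilon))$ eigenvector computations. For more groups they use the dual as a heuristic and measure its gap experimentally.

Strong duality can fail with three groups [3]. The question is therefore how large the gap can be, and how good a direction can be recovered from the dual. Our contributions are as follows.

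- We prove that the gap is at most $\cos(\pi/k)(W-D)$ for every $k\ge2$, and that this constant is optimal for every $k$. No assumption on the spectrum is needed.
- We show that the worst-case ratio $\mathrm{OPT}/D$ for three, four and five groups is exactly $3/2$, $1+1/\sqrt2$ and $(5+\sqrt5)/4$. The same ratios hold for fair subspaces of any rank.
- We give algorithms that attain these bounds to any prescribed accuracy.
- As our main tool, we construct a rounding scheme whose lower tail is bounded by that of the arcsine law.

Section 2 discusses earlier work and Section 3 collects background. Section 4 outlines the method. Section 5 states the duality theorems, Section 6 gives the algorithm, and Section 7 presents the lemmas behind it. Sections 8 and 9 discuss limitations and conclude. Complete proofs are in Appendix A.

## 2 Related Work

**Min-Max Fair PCA.** Samadi et al. [2] introduced the marginal loss, whose rank-one case is the Fair-PC objective. Tantipongpipat et al. [3] showed that the semidefinite relaxation is exact for two groups and can be inexact for three. For more groups, their rounding guarantees either add dimensions or are uninformative at rank one. They also give an exact algebraic algorithm, which takes time $n^{O(k)}$ for fixed $k$ and rank. Song et al. [4] study the reconstruction-error version, and Fries et al. [5] study generalization to new domains. Xu, Yang and Wood [6] prove exactness of the relaxation under an eigengap assumption.

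**Semidefinite Relaxations.** The bound of Nemirovski, Roos and Terlaky [7] implies $\mathrm{OPT}=O(\log k)\,D$. Rank reduction [8, 9] gives $\mathrm{OPT}\le2D$ for $k\le5$, and we replace this factor by the exact one. The closest result for general $k$ is due to Luo, Sidiropoulos, Tseng and Zhang [10]. Applied to Fair-PC, it gives our main inequality with the constant $1-\pi/(27k^2)$. Their example of equally spaced lines is also our extremal example. We borrow random signs in an eigenbasis from [7], and the combination of a lower-tail estimate with a union bound from [10].

**Plank Theorems.** Jiang and Polyanskii [11] proved Fejes Tóth's zone conjecture. Their theorem gives $\mathrm{OPT}\le\cos^2(\pi/2k)\,W$, and hence our main inequality with the larger constant $(1+\cos(\pi/k))/2$. We use it when $D\ge W/2$, following the proof of Ortega-Moreno [12] as simplified by Zhao [13]. The new work is in the range $D<W/2$.

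## 3 Preliminaries

**Notation.** The groups are matrices $A_1,\dots,A_k$ with $n$ columns. We write $\langle M,N\rangle=\operatorname{tr}(MN)$ for symmetric matrices. A *density matrix* is a positive semidefinite matrix of trace one. We set
$$B_i=\lambda_{\max}(A_i^\top A_i)\,I-A_i^\top A_i\succeq0,\qquad c_k=\cos(\pi/k).$$
We denote by $a_i$ a leading unit eigenvector of $A_i^\top A_i$, so $B_ia_i=0$. Running times count operations on real numbers.

We use three classical facts.

**Property 1 (Horn [14]).** Any $r$ numbers in $[0,1]$ with sum $2$ form the diagonal of a rank-two orthogonal projection of $\mathbb R^r$. It can be constructed with $O(r)$ plane rotations [15].

**Property 2 (Bernstein–Szegő; see [16]).** A real trigonometric polynomial $f$ of degree at most $k$, with $M=\max|f|>0$, satisfies $f'^2+k^2f^2\le k^2M^2$. Hence $\arcsin(f/M)$ is $k$-Lipschitz.

**Property 3 (see [17]).** Consider a convex polygon with at most $k$ sides, where $k\ge3$. If it contains a disc of radius $R$, its area is at least $kR^2\tan(\pi/k)$. If it lies in a disc of radius $R$, its area is at most $\frac k2R^2\sin(2\pi/k)$.

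## 4 Overview of the Method

**Rounding the Relaxation.** The dual of Fair-PC is equivalent to a relaxation in which $vv^\top$ is replaced by a density matrix $X$. We must turn $X$ into a unit vector. If the relaxed loss is at least $W/2$, it suffices to find a vector that is not too close to any hyperplane $a_i^\perp$. Otherwise we reduce the rank of $X$. For $k\le5$ the rank drops to at most two, and rounding becomes a question about polygons.

**Six or More Groups.** Here we draw a random vector that fails each group with probability below $1/k$. In the extremal example the $k$ failure events tile a circle, so the estimate cannot lose any constant factor. We therefore sample from a random great circle and bound the failure probability by an affine function of the trace of the group's form on that circle. An affine bound survives averaging. When the largest eigenvalue of $X$ is sufficiently below $1/2$, there is enough slack to use a Gaussian vector instead.

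**Computing a Sequence of Components.** Every step of the procedure in [1] is a Fair-PC instance on the orthogonal complement of the earlier components. Our guarantees apply at each step, and the subspaces remain nested.

## 5 The Duality Gap of Fair-PC

**Problem 1 (Fair-PC [1]).** Minimize $\mathcal L(v)=\max_i v^\top B_iv$ over unit vectors $v\in\mathbb R^n$.

Let $\mathrm{OPT}$ be the minimum of $\mathcal L$, and let $W=\max_i\lambda_{\max}(B_i)$ be its maximum. We assume $W>0$, since otherwise every direction has zero loss.

**The Dual Problem.** The dual of [1] maximizes over probability vectors $\mu\in\mathbb R^k$. By the minimax theorem, its value is
$$D=\max_\mu\ \lambda_{\min}\Big(\sum_i\mu_iB_i\Big)=\min_X\ \max_i\ \langle B_i,X\rangle, \tag{1}$$
where $X$ ranges over density matrices. Thus $0\le D\le\mathrm{OPT}\le W$.

**Theorem 5.1.** *For every $k\ge2$ and every instance with $k$ groups,*
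$$\mathrm{OPT}-D\le\cos(\pi/k)\,(W-D).$$
*For every $k\ge2$ and $n\ge2$, some instance with $D<W$ attains equality.*

For few groups, the gap can also be bounded by the dual value alone.

**Theorem 5.2.** *For $2\le k\le5$, every instance satisfies*
$$\mathrm{OPT}\le(1+\cos(\pi/k))\,D,$$
*and the factor is optimal. The inequality is false for $k=6$.*

Since $\cos(\pi/2)=0$, each theorem contains the strong duality of [1].

**Higher Ranks.** The rank-$d$ marginal loss of group $i$ is
$$\ell_i(X)=\sum_{j\le d}\lambda_j(A_i^\top A_i)-\langle A_i^\top A_i,X\rangle,$$
with eigenvalues in decreasing order. Let $D_d$ be the minimum of $\max_i\ell_i(X)$ over $0\preceq X\preceq I$ with $\operatorname{tr}X=d$.

**Corollary 5.3.** *For $2\le k\le5$, some rank-$d$ orthogonal projection $P$ satisfies $\max_i\ell_i(P)\le(1+c_k)D_d$. The factor is optimal for every $d\ge1$.*

## 6 Algorithms for Fair-PC

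**Algorithm 1 (Rounding the dual).** *Input:* the groups and an accuracy $\varepsilon\in(0,1/2)$.

1. Find a density matrix $X$ with $z:=\max_i\langle B_i,X\rangle\le D+\varepsilon W$.
2. Reduce the rank of $X$ by Lemma 7.1. Set $K=k/(1-\varepsilon)$.
3. If $z\ge W/2$, compute a vector by Lemma 7.2.
4. If $k\le5$, compute a vector by Lemma 7.3.
5. If $k\ge6$ and $z<W/2$, sample by Lemma 7.4 until $\mathcal L(v)\le z+\cos(\pi/K)(W-z)$.
6. Return the computed vector of least loss.

**Theorem 6.1.** *Algorithm 1 returns a unit vector with*
$$\mathcal L(v)\le D+c_k(W-D)+O(\varepsilon)W.$$
*It uses $O(k^2\log(k/\varepsilon))$ extreme-eigenvector computations and, in expectation, $n^2\,\mathrm{poly}(k,\log(1/\varepsilon))+\mathrm{poly}(k/\varepsilon)$ further operations.*

*For $k\le5$, Steps 1, 2 and 4 alone give $\mathcal L(v)\le(1+c_k)D+2\varepsilon W$. They are deterministic and use $O(\log(1/\varepsilon))$ eigenvector computations and $O(n^2\log(1/\varepsilon))+\mathrm{polylog}(1/\varepsilon)$ further operations.*

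For fixed $k$, the number of eigenvector computations has the same order as in the two-group algorithm of [1].

## 7 Analysis for Any Number of Groups

The first two lemmas are versions of known results. Lemma 7.1 is rank reduction [3, 8, 9], and Lemma 7.2 is an algorithmic form of the zone theorem [11–13].

**Lemma 7.1.** *A density matrix $X$ can be replaced, in polynomial time and without increasing any $\langle B_i,X\rangle$, by one whose rank $r$ satisfies $r(r+1)/2\le k$.*

**Lemma 7.2.** *Let $K=k/(1-\varepsilon)$. Some unit vector $v$ satisfies $|a_i^\top v|\ge\sin(\pi/2K)$ for all $i$. In orthonormal coordinates on the span of the $a_i$, it can be found in expected time $\mathrm{poly}(k/\varepsilon)$.*

**At Most Five Groups.** Here Lemma 7.1 gives $r\le2$, and the following lemma applies.

**Lemma 7.3.** *Let $k\ge2$, let $B_1,\dots,B_k$ be any positive semidefinite matrices, and let $X$ be a density matrix of rank at most two. Some unit vector $v$ in the range of $X$ satisfies $v^\top B_iv\le(1+c_k)\langle B_i,X\rangle$ for all $i$.*

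**Six or More Groups.** The next lemma is the main technical result.

**Lemma 7.4.** *Let $X$ be a density matrix of rank $r$, and let $K\ge\max\{6,\,r(r+1)/2\}$ be real. There is an efficiently samplable random unit vector $v$ such that*
$$\Pr\big[v^\top Cv<\sin^2(\pi/2K)\big]\le\frac1K$$
*for every $C$ with $0\preceq C\preceq I$ and $\langle C,X\rangle\ge1/2$.*

For comparison, let $v$ be uniform on the unit circle and let $C$ be a rank-one projection of the plane. Then $v^\top Cv$ has the arcsine law, and the probability is exactly $1/K$.

**Proof Sketch of Theorem 5.1.** The matrices $C_i=I-B_i/W$ satisfy $a_ia_i^\top\preceq C_i\preceq I$. We need a unit vector with $v^\top C_iv\ge(1-c_k)(1-D/W)$ for all $i$. If $D\ge W/2$, Lemma 7.2 supplies one as $K\downarrow k$. Otherwise $\langle C_i,X\rangle>1/2$ for an optimal $X$, and Lemma 7.3 or Lemma 7.4 applies.

## 8 Limitations

The bounds concern the worst case, and the gaps observed in [1] are small. For $k\ge6$ we determine the gap relative to $W-D$, but not the exact worst-case ratio $\mathrm{OPT}/D$. In that range, the bound of [7] is stronger when $D/W$ is small enough. Optimality of our constants refers to the dual (1) and is not a hardness result. Finally, the guarantees hold for each component given the earlier ones. They do not compare the whole sequence with the best nested sequence.

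## 9 Conclusion

Strong duality for two groups is the first case of an exact formula: with $k$ groups, the duality gap of Fair-PC is at most a $\cos(\pi/k)$ fraction of $W-D$. Equally spaced lines in a plane are extremal for every $k$. For the ratio $\mathrm{OPT}/D$ they are extremal up to five groups, and the icosahedron does worse at six. We leave open whether it is the worst six-group instance.

## Appendix A: Proofs

### A.1 Proof of Lemma 7.1

Suppose $r(r+1)/2>k$. The conditions $\operatorname{tr}\Delta=0$ and $\langle B_1,\Delta\rangle=\dots=\langle B_k,\Delta\rangle$ are $k$ homogeneous linear equations. They therefore have a nonzero symmetric solution $\Delta$ supported on the range of $X$. Choose its sign so that the common value is nonpositive.

Since $\Delta$ has a negative eigenvalue, there is a largest $\tau>0$ with $X+\tau\Delta\succeq0$. This density matrix has smaller rank and no larger losses. Repeat. ∎

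### A.2 Proof of Lemma 7.2

Work in the span of the $a_i$, and put $F(v)=\prod_i a_i^\top v$ and $\alpha=\pi/2K$. A uniform unit vector satisfies $\Pr[|a_i^\top v|<\eta]\le\eta\sqrt k$. So an expected two draws suffice to find $v$ with $|F(v)|\ge(2k^{3/2})^{-k}$.

Suppose $|a_i^\top v|<\sin\alpha$ for some $i$. On the great circle through $v$ and $a_i$, the function $F$ is a trigonometric polynomial of degree at most $k$, with a zero within angle $\alpha$ of $v$. Let $M$ be its maximum modulus. Property 2 gives
$$|F(v)|\le M\sin(k\alpha)=M\cos(\varepsilon\pi/2).$$
It also shows that a grid of spacing at most $\varepsilon\pi/2k$ on the circle contains a point $v'$ with $|F(v')|\ge M\cos(\varepsilon\pi/4)$.

Replacing $v$ by $v'$ multiplies $|F|$ by at least $1/\cos(\varepsilon\pi/4)=1+\Omega(\varepsilon^2)$. As $|F|\le1$, the process stops after $O(\varepsilon^{-2}k\log k)$ steps. ∎

### A.3 Proof of Lemma 7.3

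The rank-one case is immediate, so restrict to the two-dimensional range of $X$. Associate with $y\in\mathbb R^2$ the matrix
$$X(y)=\frac12\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix}.$$
Density matrices correspond to the closed unit disc, and matrices $vv^\top$ to the unit circle. Write $X=X(x)$ and $\langle B_i,X(y)\rangle=\beta_i+b_i^\top y$. Positive semidefiniteness gives $\beta_i\ge\|b_i\|$. Define
$$\Pi=\big\{y:\ b_i^\top\big(y-(1+c_k)x\big)\le c_k\|b_i\|\ \text{ for all } i\big\}.$$
Every $y\in\Pi$ satisfies $\beta_i+b_i^\top y\le(1+c_k)(\beta_i+b_i^\top x)$. It thus suffices to show that $\Pi$ meets the unit circle.

The convex set $\Pi$ contains the disc of radius $c_k$ centered at $(1+c_k)x$, and this disc contains $x$. If $\Pi$ misses the unit circle, it therefore lies in the open unit disc. This is impossible for $k=2$, because a nonempty intersection of at most two half-planes is unbounded. For $k\ge3$, the set $\Pi$ is then a compact polygon with at most $k$ sides, and Property 3 gives
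$$k\,c_k^2\tan(\pi/k)\le\operatorname{area}(\Pi)<\tfrac k2\sin(2\pi/k).$$
The outer expressions are equal, a contradiction.

Each constraint of $\Pi$ removes one arc from the circle, so a suitable $y$ is found by checking the endpoints of these arcs. ∎

### A.4 Proof of Lemma 7.4

Restrict to the range of $X$ and choose coordinates with $X=\operatorname{diag}(x_1,\dots,x_r)$ and $x_1\ge\dots\ge x_r>0$. Scaling $C$ down only enlarges the failure event, so assume $\langle C,X\rangle=1/2$. Set
$$\alpha=\frac{\pi}{2K},\qquad s=\sin\alpha,\qquad t=s^2,\qquad \rho=\frac t{1-t},\qquad m_*=\frac{K-1}{1-2t},$$
and define the increasing function
$$\psi(T)=T-t+\sqrt{(1-t)(T-t)}\qquad(T\ge t).$$

The assumption $K\ge6$ implies
$$2\rho\le 1/m_*\le\psi(2t). \tag{2}$$
For the first inequality, use $\cot^2\alpha\ge\alpha^{-2}-1$ to get
$$\frac{1-2t}{2\rho}=\frac{\cos2\alpha\,\cot^2\alpha}2\ge\frac{\sqrt3}4\Big(\frac{4K^2}{\pi^2}-1\Big)\ge0.175K^2-0.44\ge K-1.$$
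For the second, $\psi(2t)\ge\frac12\sin(\pi/K)\ge\frac3{2K}\ge\frac1{K-1}\ge\frac1{m_*}$.

**An Affine Bound on Circles.** For a rank-two projection $P$, let $T=\langle C,P\rangle$. Let $\omega(P)$ be $K$ times the probability that $v^\top Cv<t$, where $v$ is uniform on the unit circle of the range of $P$.

For $b_-,b_+\ge0$, call the interval $[b_-,1+b_+]$ *admissible* if either

- $b_+\le1/m_*$, or
- $b_-\ge2t$ and $b_+\le\psi(b_-)$.

Every interval $[b,1+b]$ with $b\ge0$ is admissible. Indeed, if $b>1/m_*$, then $b\ge2t$ by (2), and hence $\psi(b)\ge b$.

**Lemma A.1.** *If $T$ lies in an admissible interval $[b_-,1+b_+]$, then*
$$\omega(P)\le1+m(1-T),\qquad\text{where } m=\min\{m_*,1/b_+\}.$$

*Proof.* If $T<2t$, the first admissibility condition must hold. Then $m=m_*$ and $\omega\le K=1+m_*(1-2t)\le1+m(1-T)$.

Now let $T\ge2t$. The claimed bound is nonnegative, since $T-1\le b_+\le1/m$. Let $1\ge\lambda_1\ge\lambda_2\ge0$ be the eigenvalues of $C$ compressed to the plane. If $\lambda_2\ge t$, then $\omega=0$. Otherwise $\lambda_1>t$, and $\omega=\theta/\alpha$, where $\theta\in[0,\pi/2)$ is given by
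$$\tan^2\theta=\frac{t-\lambda_2}{\lambda_1-t}=\frac{t-\lambda_2}{(T-2t)+(t-\lambda_2)}.$$
For fixed $T$, this expression is nonincreasing in $\lambda_2$.

Suppose $T\le1$, and put $y=\sqrt{(T-t)/(1-t)}\in(0,1]$. From $\lambda_2\ge0$ we get $\tan\theta\le y^{-1}\tan\alpha$, so concavity of $\arctan$ gives $\omega\le1/y$. Since $1-T=(1-t)(1-y^2)$ and $\psi(T)=(1-t)y(1+y)$,
$$\frac1y=1+\frac{1-T}{\psi(T)}.$$
By admissibility and (2), $\psi(T)\ge\max\{1/m_*,b_+\}=1/m$, which gives the claim.

Suppose instead $T=1+u$ with $u>0$. Then $u\le\lambda_2<t$, so
$$\sin^2\theta\le\frac{t-u}{1-u}\le t\,(1-u/\rho).$$
Convexity of $\arcsin$ and (2) give $\omega\le\sqrt{1-u/\rho}\le1-u/(2\rho)\le1-mu$. ∎

We now construct $v$ in four cases, which depend only on $X$ and $K$. Let $\sigma_1,\dots,\sigma_r$ be independent uniform signs, and let $e_1,\dots,e_r$ be the coordinate vectors.

**Case 1: $x_1\ge1/2$.** If $x_1=1$, take $v=e_1$, for which $v^\top Cv=1/2>t$. Otherwise put
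$$q=2x_1-1,\qquad u=\sum_{j\ge2}\sigma_j\sqrt{\frac{x_j}{1-x_1}}\,e_j,\qquad P=e_1e_1^\top+uu^\top.$$
With probability $q$ let $v=e_1$. Otherwise draw $v$ uniformly from the unit circle of the range of $P$.

Let $b=e_1^\top Ce_1\in[0,1]$, so that $T\in[b,1+b]$. We have $X=q\,e_1e_1^\top+\frac{1-q}2\,\mathbb EP$, and taking the inner product with $C$ gives
$$(1-q)(1-\mathbb ET)=q(2b-1).$$
By Lemma A.1 with $m=\min\{m_*,1/b\}$,
$$K\Pr[v^\top Cv<t]\le1+q\big(K\,\mathbf 1_{\{b<t\}}-1+m(2b-1)\big).$$
If $b<t$, then $m=m_*$ by (2), and the bracket is at most $K-1-m_*(1-2t)=0$. If $b\ge t$, then $m(2b-1)\le mb\le1$, and the bracket is again nonpositive.

**The Distribution in Cases 2 and 3.** Assume from now on that $x_1<1/2$, so $r\ge3$. By Property 1, choose a rank-two projection $P_0$ with diagonal $(2x_1,\dots,2x_r)$. Put $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $P=SP_0S$, and draw $v$ uniformly from the unit circle of the range of $P$.

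Then $\mathbb EP=2X$, so $\mathbb ET=1$. By Lemma A.1, it suffices to place all values of $T$ in one admissible interval.

**Case 2: $r=3$.** Here $P=I-uu^\top$ for a unit vector $u$, so $T=\operatorname{tr}C-u^\top Cu$. If $b$ is the middle eigenvalue of $C$, then $T\in[b,1+b]$, which is admissible.

**Bounds for $r\ge4$.** In the two remaining cases $K\ge r(r+1)/2\ge10$. Hence
$$s\le\alpha\le\frac\pi{r(r+1)}\le\frac\pi{20},\qquad t\le0.025,\qquad\rho\le0.026,\qquad\alpha^2\ge0.98\rho. \tag{3}$$
Put $\delta=\sqrt{1-2x_1}$.

**Case 3: $r\ge4$ and $\delta\le0.85s$.** Let $y=Pe_1/\|Pe_1\|$. Then
$$y=\sqrt{2x_1}\,e_1+\xi,\qquad \xi\perp e_1,\qquad\|\xi\|=\delta,\qquad\mathbb E\xi=0.$$
Choose a unit vector $u_0$ in the range of $P_0$ with $u_0\perp e_1$, and put $u=Su_0$. Then $y,u$ is an orthonormal basis of the range of $P$, so $T=y^\top Cy+u^\top Cu$.

The seminorm $\|y\|_C=\sqrt{y^\top Cy}$ is at most the Euclidean norm. Let $w$ be the minimum of $\|y\|_C$ over all sign patterns. Any two values of $y$ are within distance $2\delta$, so
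$$T\in\big[w^2,\ 1+(w+2\delta)^2\big].$$

Suppose first that $w\ge2s$. Then $w^2\ge4t$, and (3) gives
$$4w\delta+4\delta^2+t\le5.345\,sw\le0.84\,w<\sqrt{0.975\cdot0.75}\;w\le\sqrt{(1-t)(w^2-t)}.$$
This says that $(w+2\delta)^2\le\psi(w^2)$, so the interval is admissible.

Suppose next that $w<2s$. Since $\|\sqrt{2x_1}\,e_1\|_C\le w+\delta$ and $\mathbb E\xi=0$,
$$\mathbb E\,y^\top Cy\le(w+\delta)^2+\delta^2.$$
Write $1-u^\top Cu=\sigma^\top N\sigma$, where $N=\operatorname{diag}(u_0)(I-C)\operatorname{diag}(u_0)$. This matrix is positive semidefinite and supported on at most $r-1$ coordinates. Thus, for every sign pattern,
$$1-u^\top Cu\le(r-1)\operatorname{tr}N=(r-1)\big(1-\mathbb E\,u^\top Cu\big)=(r-1)\,\mathbb E\,y^\top Cy,$$
where the last step uses $\mathbb ET=1$. It follows that
$$1-T\le(r-2)w^2+(r-1)(2w\delta+2\delta^2)\le\frac{\pi^2\big(4(r-2)+4.845(r-1)\big)}{r^2(r+1)^2}.$$
The right side is below $0.56$ for $r=4$. For $r\ge5$ it is at most $9\pi^2/(r(r+1)^2)<0.5$. Hence $T\in[0.44,2]$. This interval is admissible, because $0.44\ge2t$ and $\psi(0.44)\ge0.415+\sqrt{0.975\cdot0.415}>1$.

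**Case 4: $r\ge4$ and $\delta>0.85s$.** Let $g$ be a standard Gaussian vector and $v=X^{1/2}g/\|X^{1/2}g\|$. The failure event is $g^\top Qg<0$, where
$$Q=X^{1/2}CX^{1/2}-\rho\,X^{1/2}(I-C)X^{1/2}.$$
Let $Q_+$ be the sum of the positive eigenvalues of $Q$, and $Q_-$ the sum of the absolute values of its negative eigenvalues. The matrices $X^{1/2}CX^{1/2}$ and $X^{1/2}(I-C)X^{1/2}$ lie between $0$ and $X$ and have trace $1/2$. Therefore
$$Q_+-Q_-=\frac{1-\rho}2,\qquad Q_-\le\frac\rho2,\qquad\lambda_{\max}(Q)\le x_1.$$
Put $\nu=Q_-/Q_+\le\rho$ and $p=\lambda_{\max}(Q)/Q_+\in[1/r,1]$. If $\nu=0$, failure is impossible, so assume $\nu>0$.

By (3), $\delta^2>0.7225\,t\ge0.7\rho$, so $2x_1\le(1-\rho)(1+\rho/3)$. Since $1/Q_+=2(1-\nu)/(1-\rho)$, we get $p\le(1-\nu)(1+\rho/3)$. Hence
$$1/r\le p\le p_*:=\min\{1,\ 1-\nu+\rho/3\}. \tag{4}$$

Diagonalize $Q$ and divide by $Q_+$. The failure event becomes $pg_1^2+Z<U$. Here $g_1,Z,U$ are independent, and $Z,U$ are nonnegative combinations of squared standard Gaussians with means $1-p$ and $\nu$. Bounding the density of $g_1$ by its maximum gives
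$$\Pr[\text{failure}]\le\sqrt{\frac2{\pi p}}\;\mathbb E\sqrt{(U-Z)_+}.$$
Let $\zeta_j$ be the coefficients of $Z$. Since $\sqrt{(U-Z)_+}\le\sqrt U\,e^{-Z/(2U)}$,
$$\mathbb E\big[\sqrt{(U-Z)_+}\,\big|\,U\big]\le\sqrt U\prod_j\Big(1+\frac{\zeta_j}U\Big)^{-1/2}\le\frac U{\sqrt{U+1-p}}.$$
The last expression is concave in $U$. By Jensen's inequality,
$$\Pr[\text{failure}]^2\le\frac{2\nu^2}{\pi\,p(1+\nu-p)}. \tag{5}$$

We claim that $p(1+\nu-p)\ge1.61\,\nu^2/\rho$. The left side is concave in $p$, so it suffices to check the endpoints in (4).

- At $p=1/r$, the left side is at least $1/r^2$. By (3), $1.61\nu^2/\rho\le1.61\rho<1/r^2$.
- At $p=p_*$, write $\nu=\eta\rho$ with $0<\eta\le1$. Then $1+\nu-p_*=\rho\max\{\eta,\,2\eta-\frac13\}\ge\frac53\rho\eta^2$. For $\eta\le3/5$ this follows from the first term of the maximum. For $\eta\ge3/5$ it follows from $2\eta-\frac13-\frac53\eta^2=\frac13(1-\eta)(5\eta-1)\ge0$. Finally, $p_*\ge1-\rho\ge0.974$, and $0.974\cdot\frac53>1.61$.

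Substituting the claim into (5) and using (3),
$$\Pr[\text{failure}]^2\le\frac{2\rho}{1.61\,\pi}\le\frac{2\alpha^2}{1.61\cdot0.98\,\pi}\le\frac{4\alpha^2}{\pi^2}=\frac1{K^2},$$
because $1.61\cdot0.98>\pi/2$. This completes the proof of Lemma 7.4. ∎

### A.5 Proof of Theorems 5.1 and 5.2

**Upper Bounds.** Let $X$ be a density matrix with $\langle B_i,X\rangle\le z\le W$ for all $i$, and reduce its rank by Lemma 7.1. If $k\le5$, the rank is at most two, and Lemma 7.3 gives a unit vector with
$$\mathcal L(v)\le(1+c_k)z. \tag{6}$$
Taking $z=D$ proves the bound in Theorem 5.2.

Now let $k\ge2$ be arbitrary, $K=k/(1-\varepsilon)$ and $c=\cos(\pi/K)$. We find a unit vector with
$$\mathcal L(v)\le z+c\,(W-z). \tag{7}$$

- If $z\ge W/2$, use Lemma 7.2. Since $B_i\preceq W(I-a_ia_i^\top)$, we get $\mathcal L(v)\le W\cos^2(\pi/2K)=W(1+c)/2\le z+c(W-z)$.
- If $z<W/2$ and $k\le5$, then (6) implies (7).
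- If $z<W/2$ and $k\ge6$, put $C_i=(WI-B_i)/(2(W-z))$. Then $0\preceq C_i\preceq I$ and $\langle C_i,X\rangle\ge1/2$. By Lemma 7.4 and a union bound, with probability at least $1-k/K=\varepsilon$ we have $v^\top C_iv\ge(1-c)/2$ for all $i$. This rearranges to (7).

Taking $z=D$ and letting $\varepsilon\to0$ proves the bound in Theorem 5.1.

**Sharpness.** As in [10], take $a_i=(\cos(i\pi/k),\sin(i\pi/k),0,\dots,0)$. Let group $i$ consist of the two rows $\pm a_i/\sqrt2$. Then $B_i=I-a_ia_i^\top$ and $W=1$. In (1), both the uniform $\mu$ and $X=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ have value $1/2$, so $D=1/2$.

In the plane of the $a_i$, the lines $a_i^\perp$ are spaced at angle $\pi/k$. Hence $\max_v\min_i|a_i^\top v|=\sin(\pi/2k)$, and
$$\mathrm{OPT}=\cos^2(\pi/2k)=(1+c_k)/2.$$
Equality holds in both theorems.

**Six Groups.** Let $\pm u_1,\dots,\pm u_6$ be the vertices of a regular icosahedron inscribed in the unit sphere of $\mathbb R^3$. Choose $A_i^\top A_i=I-u_iu_i^\top$, so that $B_i=u_iu_i^\top$. Since $\sum_iB_i=2I$, the uniform $\mu$ and $X=I/3$ show that $D=1/3$.

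The function $\max_i|u_i^\top v|$ is the support function of the icosahedron, so its minimum on the sphere is the inradius. Thus $\mathrm{OPT}=(5+2\sqrt5)/15$, and
$$\mathrm{OPT}/D=1+2/\sqrt5>1+\sqrt3/2=1+c_6.\qquad∎$$

### A.6 Proof of Corollary 5.3

Take $X$ attaining $D_d$. Apply the argument of Lemma 7.1 on the span of the eigenvectors with eigenvalues in $(0,1)$, moving each time until one of these eigenvalues reaches $0$ or $1$. As $k\le5$, at most two fractional eigenvalues remain.

The trace is an integer, so either $X$ is a projection and we are done, or $X=P'+X'$. Here $P'$ is a projection of rank $d-1$, and $X'$ is a density matrix on a plane orthogonal to its range. On trace-one matrices supported on that plane, $\ell_i(P'+Y)=\langle B_i',Y\rangle$ for a symmetric matrix $B_i'$. Marginal losses of projections are nonnegative, so $B_i'\succeq0$. Lemma 7.3 gives the required $P=P'+vv^\top$.

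For sharpness, take $n=d+1$ and $A_i^\top A_i=I-a_ia_i^\top$, with $a_i$ as in A.5. Then $\ell_i(X)=\langle I-a_ia_i^\top,\,I-X\rangle$, and the substitution $X\mapsto I-X$ gives the extremal rank-one instance. ∎

### A.7 Proof of Theorem 6.1

The loss bounds follow from (6), (7), $z\le D+\varepsilon W$ and $\cos(\pi/K)\le c_k+\varepsilon\pi/k$.

Step 1 uses a standard cutting-plane argument. The function $G(\mu)=\lambda_{\min}(\sum_i\mu_iB_i)$ is concave on the simplex and takes values in $[0,W]$. A leading eigenvector $v$ of $\sum_i\mu_iA_i^\top A_i$ gives both $G(\mu)$ and the supergradient $(v^\top B_iv)_i$. For any concave function on the simplex with values in $[0,W]$, the ellipsoid method queries a point within $\varepsilon W/2$ of the maximum after $O(k^2\log(k/\varepsilon))$ such oracle calls [18].

Let $L$ be the span of the returned eigenvectors, and let $G_L$ be the dual function of the instance compressed to $L$. Every oracle answer is also a valid answer for $G_L$. The same guarantee therefore gives $\max G_L\le D+\varepsilon W/2$. Solving the semidefinite program (1) on $L$ to accuracy $\varepsilon W/2$ yields the required $X$.

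Computing $W$ and the $a_i$ takes $2k$ more eigenvector computations. The space $L+\operatorname{span}(a_1,\dots,a_k)$ has dimension $n'=O(k^2\log(k/\varepsilon))$. Compressing the $B_i$ to it costs $O(kn^2n')$ operations, and all remaining work takes place inside it. The semidefinite program and Steps 2 and 4 cost $\mathrm{poly}(k,\log(1/\varepsilon))$. Step 3 costs $\mathrm{poly}(k/\varepsilon)$ in expectation, and Step 5 draws at most $1/\varepsilon$ samples in expectation. ∎

## References

[1] A. Matakos, M. Ciaperoni, H. Mannila. Fair PCA, one component at a time. arXiv:2503.21563, 2025.

[2] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. NeurIPS, 2018.

[3] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. NeurIPS, 2019. arXiv:1902.11281.

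[4] Z. Song, A. Vakilian, D. P. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.

[5] A. Fries, M. Reichstein, D. Blei, J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

[6] C. Xu, Y. Yang, A. T. A. Wood. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.

[7] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86, 1999.

[8] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[9] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[10] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.* 18, 2007.

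[11] Z. Jiang, A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.* 27, 2017.

[12] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.* 149, 2021.

[13] Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly* 129, 2022.

[14] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.

[15] N. N. Chan, K.-H. Li. Diagonal elements and eigenvalues of a real symmetric matrix. *J. Math. Anal. Appl.* 91, 1983.

[16] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[17] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum.* Springer, 1953.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
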